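# Lower Bounds for Maximizing Concave Functions in Fixed Dimension by Algebraic Computation Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Megiddo [8] showed that, for fixed $d$, a concave function of $d$ variables can be maximized over a cube in $O(TC^d)$ operations if it has a piecewise affine evaluation algorithm with $T$ operations, $C$ of which are comparisons involving the variables. We prove that the factor $C^d$ is necessary, up to a power of $\log C$, whenever $C^d\le T$. The lower bound is unconditional and makes no black-box assumption. It holds for randomized algebraic computation trees (with $+,-,\times,/$ and comparisons) that see the entire instance.

Suppose an instance consists of $n\le T$ real numbers, and let $W=\min\{n,C^d\}$. We construct explicit families, concave on a promised set of instances, whose maximization requires depth $\Omega(TW/\log^{2d+3}W)$. Depth $O(TW\log^2W)$ suffices whenever the evaluation algorithm is, like ours, piecewise affine in the instance as well. In particular, a concave function of one variable can be evaluable in linear time and yet require $\Omega(n^2/\log^5n)$ operations to maximize. The main tool is a theorem that lifts randomized query lower bounds to algebraic computation trees.

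## 1 Introduction

A *parametric maximization problem* associates with each instance $X\in R^n$ a concave function $g_X$ of $d$ parameters, and asks for its maximum. Parametric search solves such a problem by simulating an algorithm that evaluates $g_X$. It was introduced for $d=1$ by Megiddo [15], and extended to every fixed $d$ by Cohen and Megiddo [8] and by Norton, Plotkin, and Tardos [16]. If the evaluation takes $T$ operations, including $C$ comparisons that involve the parameters, the maximum is found in $O(TC^d)$ operations. Better bounds hold under additional structure [1, 6, 9].

We ask whether the factor $C^d$ is inherent in the problem or only in the method. Har-Peled [13] proved lower bounds for a tree exploration game that models simulation with one parameter. Such bounds do not constrain an algorithm that works directly on $X$. We know of no earlier polynomial gap between piecewise affine evaluation and concave maximization, in fixed dimension and with $T\ge n$, that holds for all algebraic algorithms.

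We show that for $n\le T$, and for evaluation algorithms that are piecewise affine in the instance and the parameters together, the worst-case depth of a randomized computation tree for maximization is

$$T\cdot\min\{n,C^d\},$$

up to factors polylogarithmic in the minimum (Theorems 9.1 and 9.3). Thus the exponent $d$ of [8] is optimal in every dimension in the range $C^d\le T$. For $d=1$ this range is unrestricted, and the quadratic cost of parametric search is nearly optimal. Our families are constructed for this purpose. Concavity is promised only on a specified set of instances, the numbers in these instances may be arbitrarily long, and the model excludes rounding and root extraction.

The usual lower bounds for computation trees count connected components [3] or faces [10, 11, 12]. In our problem both answers have short certificates (Remark 9.4), so we need an argument about the cost of *finding* a certificate. We hide each word of a table in two real numbers, from which it can be extracted in $O(L)$ operations. We then show that a tree of depth $S$ can be simulated by reading $O(1+S/L)$ words in expectation.

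Several ingredients come from earlier work. Analyzing tests by their leading terms at separated infinitesimals goes back to [12, 11]. Grigoriev [10] used the Baur–Strassen theorem and a degree bound to limit the number of places where such terms involve many variables. Proposition 3.3 is a statement of that kind. The encoding and the simulation resemble those used for lifting to parity decision trees [7, 5, 17]. Our table is a secret-shared variant of the verifiable lines studied in [4].

Section 2 fixes the model. Section 3 studies a rank invariant of polynomials, and Section 4 uses it to prove the lifting theorem. Section 5 presents the table problem. Section 6 defines the concave functions and their evaluation algorithm, which is analyzed in Sections 7 and 8. Section 9 derives the bounds for parametric problems.

## 2 Preliminaries

Throughout, $d$ is fixed and $\mathcal Q=[0,1]^d$. Implied constants may depend on $d$. Logarithms in complexity bounds are to base 2.

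**Definition 2.1** An *$(n,T,C)$-family* consists of the following.

i. A set $\mathcal X\subset R^n$ of *instances*, and a continuous concave function $g_X:\mathcal Q\to R$ for each $X\in\mathcal X$.

ii. An algorithm that returns $g_X(\lambda)$ whenever $X\in\mathcal X$ and $\lambda\in\mathcal Q$. It is *piecewise affine*: values that depend on $(X,\lambda)$ are only added, multiplied by constants, copied, and compared. Here a constant is a number determined by the outcomes of earlier comparisons.

The algorithm performs at most $T$ operations, including those on constants. At most $C$ of them are comparisons that involve $\lambda$.

For a fixed $X$, this is a piecewise affine algorithm with input $\lambda$ in the sense of [8]. Comparisons that do not involve $\lambda$ need no hyperplane query, so the algorithm of [8, Section 7] maximizes $g_X$ in $O(TC^d)$ operations. We prove our lower bound for a decision problem.

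**Problem 2.2** For a fixed family, given $X\in\mathcal X$, decide whether $\max_{\mathcal Q}g_X\ge0$.

**Definition 2.3** [Computation trees]

i. A *computation tree* has arithmetic nodes, which apply $+,-,\times$ or $/$ to two operands, and test nodes, which branch three ways on the sign of an operand. An operand is an earlier result on the path or an arbitrary real affine function of the input. Each leaf carries an answer. We assume that no input causes a division by zero. Testing every divisor ensures this and at most doubles the depth.

ii. A *randomized tree* of depth $S$ is a Borel probability distribution on trees of depth at most $S$. It *solves* a problem if it answers every instance correctly with probability at least $2/3$.

The model includes linear decision trees. It is nonuniform, so a tree may depend in any way on the family and on its evaluation algorithm.

For a polynomial $p$, let $\mu(p)$ be the least number of multiplications in a division-free straight-line program for $p$, where affine combinations are free. We use two classical facts.

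i. The polynomial $p$ and all its first partial derivatives can be computed together by such a program with $3\mu(p)$ multiplications (Baur and Strassen [2]).

ii. A system of $k$ polynomial equations in $k$ complex unknowns, of degrees at most $D_1,\dots,D_k$ (all $D_i\ge1$), has at most $D_1\cdots D_k$ isolated solutions (Bézout).

**Remark 2.4** Along a path of a tree, represent each value as a quotient $A/B$ of polynomials in the input. An arithmetic node costs at most three multiplications, and $B$ is nonzero on the inputs that reach the node. A test of $A/B$ is therefore a test of the *test polynomial* $AB$. For a leaf $\ell$, let $P_\ell$ be the product of those test polynomials on its path that are not identically zero. A tree of depth $S$ has at most $3^S$ leaves, and $\mu(P_\ell)\le3S$ for each of them.

## 3 Initial forms and their rank

**Definition 3.1**

i. For a nonzero polynomial $f\in R[z]$, let $\rho(f)$ be the rank, over the field $R(z)$, of the Hessian of $\ln|f|$. Equivalently, $\rho(f)$ is the rank of
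$$H(f)=(f\,\partial_i\partial_jf-\partial_if\,\partial_jf)_{i,j}.$$

ii. For a nonzero $p\in R[x_1,\dots,x_k,\varepsilon]$ and a point $c\in R^k$, write
$$p(c+\varepsilon z,\varepsilon)=\varepsilon^e\big(p^c(z)+\varepsilon h(z,\varepsilon)\big),$$
where $p^c$ and $h$ are polynomials and $p^c\ne0$. We call $p^c$ the *initial form* of $p$ at $c$. Note that $(pq)^c=p^cq^c$.

The rank will serve as a potential. We show that it drops when a variable that occurs in the polynomial is sent to infinity, and that it is small for most initial forms of a polynomial of low complexity.

**Proposition 3.2** *Let $f\neq0$.*

*i. If $f'\ne0$ is obtained from $f$ by substituting a constant for a variable, then $\rho(f')\le\rho(f)$.*

*ii. If $f$ has degree $D\ge1$ in a variable $u$, and $f'$ is the coefficient of $u^D$, then $\rho(f')\le\rho(f)-1$.*

*Proof:* In part i, $H(f')$ is a submatrix of a specialization of $H(f)$.

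For part ii, let $f_\tau=\tau^Df(u/\tau,\cdot)$. This is a polynomial in $\tau$ whose value at $\tau=0$ is $u^Df'$. For $\tau\ne0$ we have $\rho(f_\tau)=\rho(f)$. The minors of $H(f_\tau)$ of order $\rho(f)+1$ thus vanish for all $\tau\neq0$, and hence for $\tau=0$. So $\rho(u^Df')\le\rho(f)$. The Hessian of $\ln|u^Df'|$ is block diagonal, with blocks $-D/u^2$ and the Hessian of $\ln|f'|$. Its rank is $1+\rho(f')$. ∎

**Proposition 3.3** *Let $p\in R[x_1,\dots,x_k,\varepsilon]$ be nonzero with $\mu(p)\le s$, and let $c$ be uniform in $\{0,\dots,M-1\}^k$. For every $r\ge1$,*
$$\Pr[\rho(p^c)=r]\le\binom kr8^sM^{-r}.$$

*Proof:* A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. Fix a set $J$ of $r$ indices, and fix the coordinates of $c$ outside $J$. Let $B$ be the set of grid points $c$ with these coordinates for which the principal minor $\Delta_c$ of $H(p^c)$ indexed by $J$ is not the zero polynomial. It suffices to prove that $|B|\le8^s$.

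Assign real values $\zeta_j$ to the variables $z_j$, $j\notin J$, so that none of the polynomials $p^c\Delta_c$, $c\in B$, becomes identically zero. For $c\in B$, consider the rational map
$$\Phi_c(z_J)=(\partial_jp^c/p^c)_{j\in J}$$
on the set of $z_J\in\mathbb C^r$ where $p^c\Delta_c\ne0$. Its Jacobian determinant is $\Delta_c/(p^c)^{2r}\ne0$. Its image is constructible and has nonempty interior, so it contains a nonempty Zariski open subset of $\mathbb C^r$. Since $B$ is finite, these images have a common point $w$. Choose $z^c$ with $\Phi_c(z^c)=w$.

Now replace $p^c$ in the equation $\Phi_c=w$ by the polynomial $p^c+\varepsilon h$ of Definition 3.1. By the implicit function theorem, for small $\varepsilon>0$ the new equation has an isolated solution $z^c(\varepsilon)$, tending to $z^c$ as $\varepsilon\to0$, at which $p^c+\varepsilon h\ne0$. By the chain rule, $x_J=c_J+\varepsilon z^c(\varepsilon)$ is an isolated solution of
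$$\varepsilon\,\partial_jp(x,\varepsilon)=w_j\,p(x,\varepsilon)\qquad(j\in J),\tag{1}$$
where $x_j=c_j+\varepsilon\zeta_j$ for $j\notin J$. System (1) is the same for all $c\in B$. Fix $\varepsilon$ so small that all these solutions exist and are distinct.

Compute $p$ and its derivatives with at most $3s$ multiplications, and introduce an unknown for each product. This turns (1) into a square system of at most $3s$ quadratic and $r$ linear equations, with an isomorphic solution set. Bézout's theorem gives $|B|\le2^{3s}$. ∎

## 4 Lifting query lower bounds

**Definition 4.1** A *table* is a sequence $y=(y_1,\dots,y_K)$ of words of $L$ bits, which we also regard as integers in $[0,2^L)$. A vector $(x,\varepsilon)\in R^{2K+1}$ *encodes* $y$ if $\varepsilon>0$ and, for $i=1,\dots,K$,
$$0\le x_{i1},x_{i2}<2^L,\qquad y_i=\left\lfloor\frac{\min\{\operatorname{frac}x_{i1},\operatorname{frac}x_{i2}\}}{\varepsilon}\right\rfloor .$$

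**Remark 4.2** A piecewise affine algorithm obtains the bits of $y_i$ in $O(L)$ operations. It finds the integer parts of $x_{i1}$ and $x_{i2}$ by binary search and subtracts them. A third binary search locates the smaller remainder among the multiples of $\varepsilon$.

The next theorem says that no computation tree does substantially better than extracting words one at a time.

**Theorem 4.3** *Suppose $2^L\ge(4K)^2$. Let $Y$ be a set of tables and $\varphi:Y\to\{0,1\}$. Suppose a randomized tree of depth $S$ outputs $\varphi(y)$ with probability at least $2/3$ on every encoding of every $y\in Y$. Then there is a randomized query algorithm which, for every $y\in Y$, outputs $\varphi(y)$ with probability at least $2/3$ and reads at most $44S/L+4$ words of $y$ in expectation.*

*Proof:* Fix $y\in Y$. Draw a tree from the given distribution. Independently and uniformly, draw
$$c\in\{0,\dots,2^L-1\}^{2K},\qquad\omega\in\{1,2\}^K,\qquad\theta\in(0,1)^K.$$
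Denote the variable $z_{i\omega_i}$ by $u_i$, and the other variable of the pair $z_{i1},z_{i2}$ by $v_i$.

For a nonzero $f\in R[z]$, define $f_0=f,f_1,\dots,f_K$ as follows. To obtain $f_i$, take the leading coefficient of $f_{i-1}$ as a polynomial in $u_i$, and then substitute $v_i=y_i+\theta_i$. Only finitely many values of $\theta_i$ annihilate a given nonzero polynomial. So, with probability one, all the $(p^c)_i$ are nonzero for all nonzero test polynomials $p$ of the tree. We ignore the complementary event. The maps $f\mapsto f_i$ are multiplicative, and $f_K$ is a real number.

*The limit path.* For $\tau>2^L$, put
$$u_K=\tau,\quad u_{i-1}=e^{u_i}\ (1<i\le K),\quad v_i=y_i+\theta_i,\quad\varepsilon=e^{-u_1},\quad x=c+\varepsilon z.$$
Since $0<\varepsilon v_i<\varepsilon u_i<1$, the vector $(x,\varepsilon)$ encodes $y$.

Let $p$ be a nonzero test polynomial. After the $v_i$ are substituted, the lexicographically leading monomial of $p^c$ in $u_1,\dots,u_K$ has coefficient $(p^c)_K$. As $\tau\to\infty$, this monomial dominates the others, and the term $\varepsilon h$ of Definition 3.1 tends to zero. Hence $p(x,\varepsilon)$ eventually has the sign of $(p^c)_K$.

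The path followed by the tree is therefore the same for all large $\tau$. We call it the *limit path*. For every fixed $\tau>2^L$ the answer is correct with probability at least $2/3$. By bounded convergence, so is the answer on the limit path.

*The query algorithm.* The algorithm draws the tree, $c$ and $\theta$, and follows the limit path. If a test polynomial $p$ is identically zero, it takes the zero branch. Otherwise it sets $f=p^c$, computes $f_1,\dots,f_K$, and branches on the sign of $f_K$.

If $f_{i-1}$ involves neither $z_{i1}$ nor $z_{i2}$, then $f_i=f_{i-1}$, and neither $y_i$ nor $\omega_i$ is needed. Otherwise the algorithm reads $y_i$ and draws $\omega_i$, unless it did so at an earlier test.

Call the read of $y_i$ *good* if the polynomial $f_{i-1}$ that caused it involves $u_i$. Since $\omega_i$ is drawn at that moment, each read is good with conditional probability at least $1/2$. So the expected number of reads is at most twice the expected number of good reads.

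*Counting good reads.* Let $\ell$ be the leaf reached, and let $F=(P_\ell)^c$. Then $F_{i-1}$ is the product of the polynomials $(p^c)_{i-1}$ along the path. If the read of $y_i$ is good, one of these factors involves $u_i$, and hence so does $F_{i-1}$. By Proposition 3.2, the sequence $\rho(F_0),\dots,\rho(F_K)$ is nonincreasing and drops at every such $i$. The number of good reads is thus at most
$$\rho^*=\max_{\ell'}\rho\big((P_{\ell'})^c\big),$$
where the maximum is over all leaves.

Fix the tree. By Remark 2.4, Proposition 3.3, and the inequality $2K/2^L\le2^{-L/2}/2$, for every $r\ge1$ we have
$$\Pr_c[\rho^*\ge r]\le3^S8^{3S}\sum_{j\ge r}(2K/2^L)^j\le2^{11S-rL/2}.$$
Sum over $r$, using the trivial bound 1 when $r\le22S/L$. The remaining terms total at most 2. Hence $E\rho^*\le22S/L+2$. ∎

## 5 A chain of records

Let $m\ge2$ be a power of two, and put
$$N=m^d,\qquad\nu=\log N,\qquad b=\nu^2,\qquad K=\nu N.$$
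We assume $\nu\ge12$ and $L\ge2Nb$. In particular $2^L\ge(4K)^2$.

Arrange the $K$ cells of a table in $\nu$ rows of length $N$. An *address* $a\in\{0,\dots,N-1\}^\nu$ selects one cell in each row. We identify addresses with the integers in $[0,2^b)$, and write $y[a]$ for the bitwise exclusive-or of the selected words.

**Definition 5.1** Let $\sigma_0=0,\sigma_1,\dots,\sigma_{N-1}$ be addresses, and let $\beta$ be a bit.

i. For $0\le t<N-1$, *record $t$* is the word consisting of $2b$ zeros, the number $t$ in $\nu$ bits, and the list $\sigma_1,\dots,\sigma_{t+1}$, padded with zeros to length $L$. Record $N-1$ has the same form, with the list $\sigma_1,\dots,\sigma_{N-1},\beta$.

ii. A table $y$ is *valid* if, for some choice of $\sigma$ and $\beta$, the word $y[\sigma_t]$ is record $t$ for every $t$, and $y[a]$ does not begin with $2b$ zeros for any other address $a$.

A valid table determines $\sigma$ and $\beta$. A guess of $\sigma_t$ can be checked by reading $\nu$ words, and a correct guess reveals the chain up to the next address. Without guesses, a constant fraction of the table must be read.

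**Proposition 5.2** *A randomized algorithm that outputs $\beta$ with probability at least $2/3$ on every valid table reads, on some valid table, at least $K/48$ words in expectation.*

*Proof:* Choose independent uniform permutations $\pi_1,\dots,\pi_\nu$ of $\{0,\dots,N-1\}$ that fix 0, and a uniform bit $\beta$. Put $\sigma_t=(\pi_1(t),\dots,\pi_\nu(t))$. Independently for each $t$, fill the cells selected by $\sigma_t$ with uniform words conditioned on their exclusive-or being record $t$.

Any other address selects a nonempty proper subset of the cells of some record, so its exclusive-or is uniform. Hence the table is valid with probability at least $1-2^b2^{-2b}=1-2^{-b}$.

Consider a deterministic algorithm that reads at most $K/4$ cells, none twice. A read *completes* a record if it is the last unread cell of that record. Let $U_1,U_2,\dots$ be independent uniform words. The answers have the correct distribution if the $j$th read is answered by $U_j$, except that a read completing a record gets the answer forced by that record.

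We compare this game with a modified one. The modified game keeps a counter $h$, initially 0. A read that completes record $h$ gets the forced answer and increments $h$. Every other read gets $U_j$. The two games agree unless, in the modified game, some record $t$ is completed while $h<t$.

In the modified game we always have $h\le N/4$, since the records occupy disjoint sets of $\nu$ cells. Record $N-1$ is therefore never used, and the output is independent of $\beta$.

Fix $t\ge1$, and let $t'=\min\{t-1,N/4\}$. Let $Z$ be the set of cells read in the modified game while $h<t$. These reads are made with $h\le t'$. They depend only on $U$, the positions of records $0,\dots,t'$, and the contents of records $0,\dots,t'-1$. So $Z$ is determined by $U$ and $\sigma_0,\dots,\sigma_{t'}$.

Given these data, the coordinates of $\sigma_t$ are independent, and each is uniform on at least $3N/4-1$ values. Let $Z$ have $k_j$ cells in row $j$, so that $\sum_jk_j\le\nu N/4$. By the inequality of arithmetic and geometric means, the probability that $Z$ contains all cells of record $t$ is at most
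$$\prod_{j=1}^\nu\frac{k_j}{3N/4-1}\le\Big(\frac N{3N-4}\Big)^\nu\le(2/5)^\nu.$$
Summing over $t<2^\nu$, we see that the algorithm outputs $\beta$ in the original game with probability at most $1/2+(4/5)^\nu$.

Now suppose the randomized algorithm reads at most $K/48$ words in expectation on every valid table. Stop it if it attempts more than $K/4$ reads. By Markov's inequality, it succeeds on the random table with probability at least $2/3-1/12-2^{-b}$. For $\nu\ge12$ this exceeds $1/2+(4/5)^\nu$. Fixing its random choices gives a contradiction. ∎

## 6 The construction

We now build a concave function whose argument supplies the guesses. For $1\le t<N$, let $i(t)\in\{1,\dots,d\}$ be the largest $i$ such that $m^{i-1}$ divides $t$. The address $\sigma_t$ will be a digit of coordinate $i(t)$ of a maximizer.

**Definition 6.1** Let $y$ be a valid table.

i. Define intervals $J_t\subset I_t$ for $t=1,\dots,N-1$ in order. The *parent* of step $t$ is $J_s$, where $s$ is the last earlier step with $i(s)=i(t)$, or $[0,1]$ if there is no such step. Divide the parent into $2^b$ equal parts, numbered from 0. Let $I_t$ be the interior of part $\sigma_t$, and let $J_t$ be its closed middle third.

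ii. Put $\alpha_1=1$ and $\alpha_{t+1}=\alpha_t|J_t|$. Define
$$\psi_t(\lambda)=\alpha_t\operatorname{dist}(\lambda_{i(t)},J_t)\quad(1\le t<N),\qquad\psi_N(\lambda)=\beta\alpha_N.$$

iii. The instances are the encodings $X\in R^{2K+1}$ of valid tables, and
$$g_X(\lambda)=-\max_{1\le t\le N}\psi_t(\lambda).$$

The evaluation algorithm performs a binary search on the chain. It obtains words of the table as in Remark 4.2.

**Algorithm 6.2** [Evaluate $g_X(\lambda)$]

**Step 1.** Set $l=0$ and $r=N$. Obtain record 0 as $y[0]$.

**Step 2.** While $r-l>1$, put $t=(l+r)/2$ and $i=i(t)$, and do the following.

i. From record $l$, compute the last interval $J_s$ with $s\le l$ and $i(s)=i$. Call it $J$. If there is none, take $J=[0,1]$.

ii. For each $s\in(l,t]$ with $i(s)=i$, in increasing order, divide $J$ into $2^b$ equal parts, find a part nearest to $\lambda_i$ with $b$ comparisons, and replace $J$ by the closed middle third of that part. Let $a$ be the number of the last part found.

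iii. Compute $y[a]$. If it begins with $2b$ zeros followed by $t$, keep it and set $l=t$. Otherwise set $r=t$.

**Step 3.** From record $l$, construct $\psi_1,\dots,\psi_r$. Return $-\max_{s\le r}\psi_s(\lambda)$.

## 7 Correctness

**Proposition 7.1** *Each $g_X$ is continuous and concave, and $\max_{\mathcal Q}g_X\ge0$ if and only if $\beta=0$. Algorithm 6.2 returns $g_X(\lambda)$ for every $\lambda\in\mathcal Q$.*

*Proof:* The functions $\psi_t$ are continuous, convex and nonnegative. The intervals belonging to any one coordinate are nested, so $\psi_1,\dots,\psi_{N-1}$ have a common zero in $\mathcal Q$. Thus $\max g_X=-\beta\alpha_N$, where $\alpha_N>0$.

We claim that Step 2 maintains two properties: record $l$ is known, and either $r=N$ or $\lambda_{i(r)}\notin I_r$. The first follows from the validity of the table. For the second, suppose $\lambda_i\in I_t$ in some iteration. Then $\lambda_i$ lies in the open interval $I_s$ for every $s\le t$ with $i(s)=i$. By induction, the part found for each $s$ in Step 2.ii is part $\sigma_s$ of its parent. So $a=\sigma_t$, and the algorithm sets $l=t$. It therefore sets $r=t$ only if $\lambda_i\notin I_t$.

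In Step 3 we have $r=l+1$, so record $l$ determines $\psi_1,\dots,\psi_r$. If $r=N$ we are done. Otherwise $\lambda_{i(r)}\notin I_r$, and for every $s>r$,
$$\psi_r(\lambda)\ge\alpha_r|J_r|=\alpha_{r+1}\ge\alpha_s\ge\psi_s(\lambda).$$
The omitted functions do not affect the maximum. ∎

## 8 Complexity

**Proposition 8.1** *There is a constant $\kappa=\kappa(d)$ such that the construction is a $(2\nu N+1,\ \kappa\nu^2L,\ \kappa\nu^2m)$-family. Every randomized tree that solves Problem 2.2 for it has depth $\Omega(\nu NL)$.*

*Proof:* In each iteration of Step 2, $t-l$ is the largest power of two dividing $t$. Hence $m^{i-1}\le t-l<m^i$. Step 2.ii treats at most $(t-l)/m^{i-1}$ values of $s$.

Over the run, $t-l$ takes each of the values $N/2,N/4,\dots,1$ once. The iterations with a given $i$ thus treat at most $m/2+\dots+2+1<m$ values of $s$ in all. So Step 2 makes at most $dmb$ comparisons involving $\lambda$.

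In Step 3, group the functions by coordinate. Each group is the upper envelope of $O(N)$ lines. These envelopes are constructed with $O(N\nu)$ operations on constants, and are evaluated by binary search with $O(\nu)$ comparisons. The number of comparisons involving $\lambda$ is therefore $O(\nu^2m)$.

The algorithm extracts at most $\nu(\nu+1)$ words, at a cost of $O(L)$ each. Parsing a record and computing its intervals takes $O(Nb)=O(L)$ operations. The total is $O(\nu^2L)$. Every extracted bit is determined by outcomes of comparisons, so all endpoints and slopes are constants in the sense of Definition 2.1. Hence the algorithm is piecewise affine.

By Proposition 7.1, a tree of depth $S$ for Problem 2.2 determines $\beta$ from every encoding of a valid table. Theorem 4.3 and Proposition 5.2 give $44S/L+4\ge K/48$. Since $K/48\ge1024$, we obtain $S=\Omega(KL)$. ∎

Algorithm 6.2 is a single program with parameters $d,m,L$. Its constants are rational numbers of length polynomial in $L$.

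## 9 The cost of parametric extensions

**Theorem 9.1** *Fix $d\ge1$. Let $n,T,C$ be positive integers with $n\le T$, and suppose $W=\min\{n,C^d\}$ is sufficiently large. There is an explicit $(n,T,C)$-family for which every randomized computation tree that solves Problem 2.2 has depth*
$$\Omega\Big(\frac{TW}{\log^{2d+3}W}\Big).$$

*Proof:* Let $\gamma=\gamma(d)>0$ be a small constant. Take the largest power of two $m$ such that
$$N=m^d\le\gamma W/\log^{2d+2}W,$$
and put $L=\lfloor T/(\kappa\nu^2)\rfloor$. Then $N=\Theta(W/\log^{2d+2}W)$ and $12\le\nu\le\log W$.

We have $N\nu^4\le\gamma W\le\gamma n\le\gamma T$. For small $\gamma$, this gives $L\ge2Nb$ and $2\nu N+1\le n$. Also $\kappa\nu^2m\le\kappa(\gamma W)^{1/d}\le C$.

After padding the instances with zeros, Proposition 8.1 yields an $(n,T,C)$-family. Its lower bound is $\Omega(\nu NL)=\Omega(TN/\nu)$, which is the stated bound. ∎

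The same bound holds for finding a maximizer, since one more evaluation then solves Problem 2.2.

**Corollary 9.2** *Each of the following holds for a suitable family with $n$ real inputs and an evaluation algorithm that performs at most $n$ operations.*

*i. With one parameter, randomized trees for maximization require depth $\Omega(n^2/\log^5n)$.*

*ii. With $d$ parameters and $C=\lfloor n^{1/d}\rfloor$, they require depth $\Omega(nC^d/\log^{2d+3}n)$.*

*iii. With $d$ parameters and $C=\lfloor\log n\rfloor$, they require depth $\Omega(n\log^dn/(\log\log n)^{2d+3})$.*

In particular, for no $d$ and no $\delta>0$ can the bound of [8] be replaced by $TC^{d-\delta}\log^{O(1)}T$ in this model.

It remains to explain why the factor in Theorem 9.1 stops growing at $n$. We use a theorem of Hopkins, Kane, Lovett, and Mahajan [14, Theorem 1.5]: the signs of $H$ given linear forms at an unknown point of $R^k$ can all be determined, with error probability at most $1/3$, by a randomized linear decision tree of depth $O(k\log^2k\log(3H))$.

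**Theorem 9.3** *Fix $d$. For every $(n,T,C)$-family with $W=\min\{n,C^d\}\ge2$, Problem 2.2 has a randomized computation tree of depth $O(TW\log^2W)$.*

*Proof:* If $C^d\le n$, use the algorithm of [8]. Otherwise $W=n$.

Unfold the evaluation algorithm into a tree. Let $\mathcal F$ consist of the affine forms in $(X,\lambda)$ that it tests or returns, together with the forms $\lambda_i$ and $\lambda_i-1$. Then $|\mathcal F|=2^{O(T)}$. Any $d$ forms with linearly independent $\lambda$-parts have a unique common zero $\lambda=v(X)$, which is affine in $X$.

For an instance $X$, the forms in $\mathcal F$ divide $\mathcal Q$ into relatively open cells, on each of which $g_X$ is affine. By continuity, the maximum is attained at a vertex, and every vertex is one of the points $v(X)$.

Consider the at most $|\mathcal F|^{d+1}$ affine functions $X\mapsto f(X,v(X))$, where $f\in\mathcal F$. Their signs determine which points $v(X)$ lie in $\mathcal Q$, which path the evaluation follows at each, and whether the returned value is nonnegative. So they determine the answer. Applying [14] to the point $(X,1)$ gives depth $O(Tn\log^2n)$. ∎

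The tree of Theorem 9.3 is nonuniform. The theorem does not provide an efficient algorithm when $C^d>n$, but it shows that Theorem 9.1 cannot be improved in this model by more than a power of $\log W$.

**Remark 9.4** In the family of Corollary 9.2.i, the address $\sigma_{N-1}$ certifies either answer. It has $O(\log^2n)$ bits and is checked with $O(n)$ linear tests. The instances are thus covered by $2^{O(n)}$ convex sets, none of which contains instances with different answers. For this promise problem, randomized computation trees are nearly quadratically deeper than nondeterministic trees for either answer.
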